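# No Prior Is Reliable for Every Task: The Price of Bayesian Inference with Unlabeled Data

Claude

*Autonomous unpublished manuscript*

## Abstract

AI-informed Bayesian inference combines $n$ labeled observations with $N$ unlabeled ones. Its bias is currently controlled by steps outside Bayes' rule, which raises the question of whether a better prior could do the job. With fully labeled data, a Dirichlet process posterior contracts at rate $n^{-1/2}$ for the mean of every bounded function, under every law. We prove that no prior has this property once unlabeled data receive non-vanishing weight, even though labels are missing completely at random. The result holds for countable covariates and finitely many labels, and the prior may depend on the sample sizes and on any AI system. The best possible rate is $\sqrt{\log n/n}$, which we attain with a randomized prior. Posteriors that learn the covariate distribution are arbitrarily slow, and root-$n$ contraction fails even on a list of tasks known in advance. Finally, a posterior as accurate as the Bayesian bootstrap that ignores the unlabeled data exists if and only if $N=o(\sqrt n)$.

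## 1 Introduction

Predictive models can label large collections of documents, images and sequences at little cost. Prediction-powered inference uses these labels, together with a small gold-standard sample, to build valid confidence intervals one target at a time (Angelopoulos et al., 2023).

A Bayesian treatment promises more, because one posterior on the data-generating law answers every downstream question. O'Hagan and Ročková (2025) center a Dirichlet process (DP) prior at the AI-labeled sample. When this prior has non-vanishing strength, the errors of the AI system bias the posterior. Choi and O'Hagan (2026) reduce the bias by rectifying the base measure, refitting the rectifier on bootstrap samples. They name a fully Bayesian version as a direction for future work.

That proposal leads to a basic question. Is there any prior whose posterior, given both samples, is reliable for every task? There is reason to expect one. The DP is reliable when all labels are observed (Ferguson, 1973; Lo, 1983). The unlabeled observations come from the correct population, so there is no selection bias. A frequentist who distrusts them can simply discard them.

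We show that no such prior exists. In Section 3, we prove that every prior loses the root-$n$ rate, identify the best rate that remains, and find the number of missing labels at which the loss of accuracy begins. Section 4 applies these results to hierarchical rectified priors and describes a way around them. Section 5 compares them with the Robins–Ritov paradox, whose known remedies do not apply here.

## 2 Preliminaries: Bayesian Inference with Unlabeled Data

Let $\mathcal X$ be countably infinite, such as a set of strings, and let $\mathcal Y$ contain $L$ labels, $2\le L<\infty$. Let $\mathcal P$ be the set of all laws on $\mathcal X\times\mathcal Y$, with the $\ell_1$ metric. We write $P(x,y)$, $P(x)$ and $P(y\mid x)$ for joint, marginal and conditional probabilities.

A *task* is a function $h\in\mathcal H=[-1,1]^{\mathcal X\times\mathcal Y}$, and its target is the mean $P_0h$. Prevalences, classification risks and bounded score moments are of this form. We give $\mathcal H$ the product topology.

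The data $\mathcal D$ consist of independent observations $(X_i,Y_i)\sim P_0$, $i\le n$, and $\tilde X_j$, $j\le N$, drawn from the covariate marginal of $P_0$. For $a\in(0,1]$, consider

$$
\Pi(\mathrm dP\mid\mathcal D)\;\propto\;\prod_{i=1}^nP(X_i,Y_i)\prod_{j=1}^NP(\tilde X_j)^a\;\Pi(\mathrm dP).\tag{2.1}
$$

The case $a=1$ is Bayes' rule. Smaller values discount the unlabeled sample, as in a power prior (Ibrahim and Chen, 2000). We call $\gamma=aN/n$ the *strength*. Example 4.1 shows that it agrees with the prior strength of Choi and O'Hagan (2026).

A *prior* is any Borel probability measure on $\mathcal P$ for which (2.1) has a positive normalizing constant for every data set. We consider sequences $\Pi_n$, and allow $N$ and $a$ to vary with $n$. The prior may depend on $(n,N,a)$ and on a fixed AI system. It may also be *randomized*, meaning that it depends on a seed independent of the data. Expectations then include the seed.

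We measure reliability by the expected posterior mass near the truth,

$$
\Phi_n(P_0,h;\rho)=\mathbb E_{P_0}\,\Pi_n\big(|Ph-P_0h|\le\rho\mid\mathcal D\big).
$$

By Markov's inequality, any credible interval $I$ of posterior mass at least $1-\beta$ satisfies

$$
\Pr\big(P_0h\in I,\ |I|\le\rho\big)\le\Phi_n(P_0,h;\rho)/(1-\beta).\tag{2.2}
$$

For the Bayesian bootstrap (Rubin, 1981) on the labeled sample alone, the mass within $\rho_n$ of the truth tends to one whenever $\rho_n\sqrt n\to\infty$, uniformly in $(P_0,h)$.

## 3 The Price of Conditioning

Consider a covariate value $x$ seen only in the unlabeled sample. If the posterior gives $x$ its share of mass, it must guess the label, and wrong guesses accumulate into bias. A reliable posterior must therefore give $x$ almost no mass.

Now reveal the label of an observation at $x$. Some label has predictive probability at least $1/L$, and observing it raises the posterior probability of any event by a factor of at most $L$. The posterior then still neglects $x$. So a posterior that neglects unlabeled values must also neglect many labeled ones. When each value occurs about $\log n$ times, the resulting error is of order $\sqrt{\log n/n}$.

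### 3.1 Theory

Proofs are in Appendix A.

**Assumption 1.** There is $\gamma_0>0$ such that $aN/n\ge\gamma_0$ for all $n$.

**Theorem 3.1.** *Suppose Assumption 1 holds. Let $\Pi_n$ be any priors and let $0<\rho_n=o(\sqrt{\log n/n})$. Then:*

*(a) $\inf_{(P_0,h)\in U}\Phi_n(P_0,h;\rho_n)\to0$ for every nonempty open set $U\subset\mathcal P\times\mathcal H$;*

*(b) $\liminf_n\Phi_n(P_0,h;\rho_n)=0$ for all $(P_0,h)$ in a dense $G_\delta$ subset of $\mathcal P\times\mathcal H$.*

In (b), the law and the task are fixed. At these pairs, no Bernstein–von Mises theorem with a root-$n$ consistent center can hold. By (2.2), credible intervals of the usual root-$n$ length have coverage tending to zero along a subsequence.

For ordinary priors the loss is far more than logarithmic. We say that the posteriors *learn the covariate law* if, for every sequence $K_n=o(n)$,

$$
\mathbb E_{P_0}\int\sum_x|P(x)-P_0(x)|\;\Pi_n(\mathrm dP\mid\mathcal D)\to0
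$$

uniformly over laws $P_0$ with at most $K_n$ covariate values. The empirical distribution of the labeled covariates already achieves this accuracy, as does the DP posterior.

**Theorem 3.2.** *Suppose Assumption 1 holds and the posteriors learn the covariate law. Then both conclusions of Theorem 3.1 hold for every positive sequence $\rho_n\to0$.*

One might hope to succeed by fixing the tasks before choosing the prior. Slightly more than $n$ tasks are enough to rule this out.

**Theorem 3.3.** *Suppose Assumption 1 holds and $J_n/n\to\infty$. There are lists $\mathcal H_n\subset\mathcal H$ of $J_n$ tasks and numbers $\omega_n\to\infty$ such that, for every sequence of priors,*

$$
\inf_{P_0\in\mathcal P}\ \min_{h\in\mathcal H_n}\Phi_n\big(P_0,h;\omega_n/\sqrt n\big)\to0.
$$

The rate in Theorem 3.1 is sharp.

**Theorem 3.4.** *Let $a=1$. There is an absolute constant $C$ such that, for all $n\ge2$ and $N\ge1$, some randomized prior satisfies*

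$$
\sup_{P_0\in\mathcal P,\;h\in\mathcal H}\ \mathbb E_{P_0}\int(Ph-P_0h)^2\,\Pi(\mathrm dP\mid\mathcal D)\le C\,\frac{\log n}{n}.
$$

Together with Theorem 3.1 and Markov's inequality, this determines the minimax risk of Bayes' rule. For $N\ge\gamma_0n$, with the infimum taken over randomized priors,

$$
\inf_\Pi\ \sup_{P_0,h}\ \mathbb E_{P_0}\int(Ph-P_0h)^2\,\Pi(\mathrm dP\mid\mathcal D)\asymp\frac{\log n}{n}.
$$

Without the unlabeled sample, the same quantity is $O(1/n)$.

Our last result counts how many missing labels a Bayesian can absorb at no first-order cost. Let $\bar P$ denote the posterior mean.

**Theorem 3.5.** *Let $a=1$ and let $N=N_n$ be arbitrary. There are priors satisfying*

$$
n\,\mathbb E_{P_0}(\bar Ph-P_0h)^2\le\operatorname{Var}_{P_0}(h)+o(1),\qquad n\,\mathbb E_{P_0}\operatorname{Var}(Ph\mid\mathcal D)=O(1),\tag{3.1}
$$

*uniformly over $\mathcal P\times\mathcal H$, if and only if $N=o(\sqrt n)$.*

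Condition (3.1) asks for no gain from the unlabeled sample. The Bayesian bootstrap satisfies it using the labeled sample alone. Below the threshold a DP prior suffices, and above it no prior does.

## 4 Prior Taxonomy

We apply the theory to two ways of bringing an AI system into a posterior.

**Example 4.1 (Fully Bayesian rectification).** Let $q_\eta(y\mid x)>0$ be a family of rectified AI predictions, and let $G$ be a law with full support on $\mathcal X$. Put a prior on $\eta$ and take $P\mid\eta\sim\mathrm{DP}(\varepsilon,G\otimes q_\eta)$ with $\varepsilon\le1$.

Suppose the observed covariates are distinct and let $\varepsilon\to0$. Then (2.1) draws $\eta$ from its posterior given the labeled sample and imputes the missing labels from $q_\eta$. It weights the completed sample by $\mathrm{Dirichlet}(1,\dots,1,a,\dots,a)$. This is the rectified posterior bootstrap with concentration $aN=\gamma n$, with Bayesian updating in place of bootstrap refitting.

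The posterior of the covariate marginal is a DP and learns the covariate law. Theorem 3.2 therefore applies, however rich the rectifier family is.

**Example 4.2 (Conditioning on predictions only).** Let an AI classifier partition $\mathcal X$ into $S$ strata. Use a $\mathrm{DP}(1,G)$ prior with $G$ of full support on $\mathcal X\times\mathcal Y$. Condition on the labeled sample and only on the *strata* of the unlabeled observations, as in the chain rule estimate of Hofer et al. (2024).

The stratum probabilities then have a Dirichlet posterior based on $n+N$ observations, with expected squared $\ell_1$ error $O(S/n)$. The law within stratum $k$ has a DP posterior based on its $n_k$ labeled observations, with expected squared error $O(1/(1+n_k))$ for each task. If that stratum has probability $p_k$, then $\mathbb E\,p_k/(1+n_k)\le1/n$. The posterior risk is therefore $O(S/n)$, uniformly in $N$, $P_0$ and $h$.

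For fixed $S$, this analyst uses the AI system and keeps the root-$n$ rate. If the unlabeled covariates are also revealed, Theorem 3.1 says that no choice of prior can keep it.

**Practical guidelines.** A posterior intended for open-ended use should condition on a coarse summary of the unlabeled sample. If it conditions on the full covariates, it should be checked or corrected for each target, for example by the method of Yiu et al. (2023). A more flexible prior cannot replace these steps.

## 5 Related Work

Robins and Ritov (1997) show that likelihood-based inference can fail when the probability of observing an outcome depends on the covariates. Their argument concerns priors that ignore this propensity score; see also Linero (2021). Priors that use the propensity score can restore good behavior for the mean outcome (Harmeling and Toussaint, 2007; Ray and van der Vaart, 2020). In our setting the propensity is a known constant, and the lower bounds cover every prior.

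The closest result we know is in Section 4 of Ritov et al. (2014), which builds on Bickel and Ritov (2003). In a white noise model with a smoothness constraint, Bayes estimators fail to estimate some linear functional at the root-$n$ rate. Our model has no constraint, and the empirical distribution is a member of the model that estimates every task at that rate. The obstruction here comes from the form of Bayes' rule. We also obtain a matching upper bound.

Freedman (1965) proves inconsistency for generic pairs of a prior and a law, and we borrow his use of Baire category. The DP escapes his theorem but not ours. Castillo and Rousseau (2015) exhibit bias in functionals for particular priors. Cozman and Cohen (2002) show that unlabeled data can harm misspecified generative classifiers. Chérief-Abdellatif and Näf (2026) prove contraction with missing data for smooth densities, which is compatible with our results on functionals. Conditioning on partial information to repair a nonparametric posterior was studied by Doksum and Lo (1990).

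## 6 Conclusion

The DP's guarantee for all bounded means has no counterpart for partially labeled data. First-order accuracy is lost at about $\sqrt n$ missing labels, and the root-$n$ rate is lost when a fixed fraction is missing. A fully Bayesian rectifier therefore cannot make AI-informed inference reliable for every task.

**Limitations and future work.** The difficult laws and tasks are irregular. Our results do not exclude good behavior under smoothness assumptions or for a short list of tasks. They do not cover priors built from the unlabeled sample other than through (2.1). The lower bounds use a finite label set, and the logarithmic one uses repeated covariate values. The prior of Theorem 3.4 is an existence result, and we do not know whether its randomization can be removed.

## Appendix A: Proofs

### A.1 Two lemmas

Suppose Assumption 1 holds. Fix $\tau\in(0,1]$ and a finitely supported $P_*\in\mathcal P$. Choose $K+1$ covariate values outside its support and name them $0,1,\dots,K$. We call these values *cells*. Put

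$$
\kappa=\frac{\tau n}{K},\qquad \xi=\frac{\gamma_0}{4(\gamma_0+4)}.
$$

Independently draw $s_0,\dots,s_K$ uniformly from $\mathcal Y$ and $\xi_1,\dots,\xi_K$ uniformly from $\{\xi,1/2\}$. Define the random law

$$
P_0=(1-\tau)P_*+\frac\tau K\sum_{x=1}^K\big\{\xi_x\delta_{(x,s_x)}+(1-\xi_x)\delta_{(0,s_0)}\big\}.\tag{A.1}
$$

Then $P_0(0)\ge\tau/2$ and $P_0(x)\ge\tau\xi/K$ for $1\le x\le K$. Let $W(P)=\sum_{x=0}^K\sum_{y\ne s_x}P(x,y)$ be the mass on wrong labels, and set

$$
\mathcal N(\delta,w)=\Big\{P:\ P(0)\ge\tfrac\tau4,\ \ \#\{1\le x\le K:P(x)<\tfrac12P_0(x)\}\le\delta K,\ \ W(P)\le w\Big\}.
$$

In Sections A.1 and A.2, expectations include the draw of $P_0$, and $C$ depends only on $L$, $\gamma_0$ and $\tau$.

**Lemma A.1.** *For every prior and all $\delta,w>0$,*

$$
\mathbb E\,\Pi\big(\mathcal N(\delta,w)\mid\mathcal D\big)\le C\big\{\delta+\kappa^{-1}+(4L)^{2\kappa}(w+K^{-1/2})\big\}.
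$$

*Proof.* By enlarging $C$ we may assume $w\le\tau/8$. Put $\ell=\tau\xi/(2K)$ and $m=16wK/(\tau^2\xi)$. For $P$ with $P(0)>0$, call a cell $x\ge1$ *heavy* if $P(x)\ge\ell P(0)$, and *light* otherwise. Call a heavy cell *wrong* if $P(s_x\mid x)\le1/2$. Let $H_x$ be the set of $P$ for which $x$ is heavy.

Let $\mathcal G$ be the set of $P$ that satisfy $P(0)>0$ and $P(s_0\mid0)\ge1/2$, and have at most $\delta K$ light cells and at most $m$ wrong cells. A light cell has $P(x)<P_0(x)/2$. On $\mathcal N(\delta,w)$, each wrong cell contributes at least $\ell\tau/8$ to $W$, and $P(s_0\mid 0)\ge1-4w/\tau$. Hence $\mathcal N(\delta,w)\subset\mathcal G$, and it suffices to bound the mean of $F=\Pi(\mathcal G\mid\mathcal D)$.

*Step 1: independent slots.* Generate each observation from $P_*$ with probability $1-\tau$, and otherwise assign it to a uniform slot $x\in\{1,\dots,K\}$. An observation in slot $x$ stays at cell $x$ with probability $\xi_x$ and otherwise moves to cell $0$. Let $n_x,N_x$ count the labeled and unlabeled observations in slot $x$, and let $c_x,u_x$ count those that stay.

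Call a slot *regular* if $n_x\le2\kappa$ and $aN_x\ge\gamma_0\kappa/2$. The variables $n_x$ and $aN_x$ have means $\kappa$ and $\gamma\kappa$, and variances no larger than their means. By Chebyshev's and Markov's inequalities, at least $K/2$ slots are regular outside an event of probability $C/\kappa$.

Condition on slot totals with this property, on the observations from $P_*$, and on the seed. The pairs $(c_x,u_x)$ are now independent of each other and of $s$. For regular $x$, define

$$
B_x=\{c_x=0,\ u_x\ge N_x/2\},\qquad O_x=\{c_x+au_x\le aN_x/2\}.
$$

The case $\xi_x=1/2$ gives $\Pr(B_x)\ge b:=2^{-2\kappa-2}$. Given $\xi_x=\xi$, the mean of $c_x+au_x$ is $\xi(n_x+aN_x)\le aN_x/4$, so $\Pr(O_x)\ge1/4$.

The standardized indicators of the events $B_x$ are orthonormal. Bessel's inequality gives $\sum_x(\mathbb E[F\mid B_x]-\mathbb EF)^2\le1/b$, where sums from now on run over regular slots. Therefore

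$$
\mathbb EF\le\Big(\frac2{bK}\Big)^{1/2}+\frac2K\sum_x\mathbb E[F\mid B_x].\tag{A.2}
$$

*Step 2: unlabeled cells are rarely heavy.* Put $\beta_x=\mathbb E[\Pi(\mathcal G\cap H_x\mid\mathcal D)\mid B_x]$. Let $\mathcal M_x$ be the set of $P$ for which $x$ is heavy and at most $m$ other cells are wrong. It contains $\mathcal G\cap H_x$ and does not depend on $s_x$. On $B_x$, the posterior does not depend on $s_x$ either.

For each $P\in\mathcal M_x$, a uniform $s_x$ makes $x$ wrong with probability at least $1/2$. Thus

$$
b\beta_x\le2\,\mathbb E\,\Pi\big(\mathcal M_x\cap\{x\text{ is wrong}\}\mid\mathcal D\big).
$$

No $P$ belongs to more than $m+1$ of the sets on the right. Hence

$$
\sum_x\beta_x\le2(m+1)/b.\tag{A.3}
$$

*Step 3: revealing the label.* The set $\mathcal G\setminus H_x$ does not depend on $s_x$. On $B_x$ we have $u_x\ge1$, so the posterior is carried by $\{P(x)>0\}$. Define

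$$
A_x=(\mathcal G\setminus H_x)\cap\{P(x)>0,\ P(s_x\mid x)\ge1/L\}.
$$

Some label always has conditional probability at least $1/L$. Averaging over $s_x$ gives

$$
\mathbb E[F\mid B_x]\le\beta_x+L\,\mathbb E[\Pi(A_x\mid\mathcal D)\mid B_x].\tag{A.4}
$$

Couple two data sets that share $s$ and all slots other than $x$. In $\mathcal D'$, slot $x$ is conditioned on $B_x$ and has counts $(0,u')$. In $\mathcal D''$, it is conditioned on $O_x$ and has counts $(c,u)$. On $\mathcal G\cap\{P(x)>0\}$, their likelihoods in (2.1) satisfy

$$
\mathcal L''(P)=\mathcal L'(P)\left(\frac{P(s_x\mid x)}{P(s_0\mid0)}\right)^{c}\left(\frac{P(x)}{P(0)}\right)^{-k},\qquad k=au'-c-au\ge0.
$$

The multiplier is at least $L^{-c}\ell^{-k}$ on $A_x$ and at most $2^c\ell^{-k}$ on $\mathcal G\cap H_x$.

Let $E_x$ be the event that $\Pi(\mathcal G\setminus H_x\mid\mathcal D)>\Pi(\mathcal G\cap H_x\mid\mathcal D)$. If $E_x$ fails for $\mathcal D''$, then

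$$
L^{-c}\ell^{-k}\int_{A_x}\mathcal L'\,\mathrm d\Pi\le\int_{A_x}\mathcal L''\,\mathrm d\Pi\le\int_{\mathcal G\cap H_x}\mathcal L''\,\mathrm d\Pi\le2^c\ell^{-k}\int_{\mathcal G\cap H_x}\mathcal L'\,\mathrm d\Pi.
$$

Since $c\le2\kappa$, it follows that

$$
\mathbb E[\Pi(A_x\mid\mathcal D)\mid B_x]\le(2L)^{2\kappa}\beta_x+\Pr(E_x\mid O_x).\tag{A.5}
$$

For every data set, $\sum_x\Pi(\mathcal G\setminus H_x\mid\mathcal D)\le\delta K\,\Pi(\mathcal G\mid\mathcal D)$. So at most $2\delta K$ of the events $E_x$ occur, and $\sum_x\Pr(E_x\mid O_x)\le8\delta K$. Combining (A.2)–(A.5),

$$
\mathbb EF\le\Big(\frac2{bK}\Big)^{1/2}+16L\delta+\frac{4(m+1)}{bK}\big\{1+L(2L)^{2\kappa}\big\}.
$$

Substitute $b$ and $m$, and add the probability $C/\kappa$ from Step 1. ∎

We next build a random task that detects departures from $\mathcal N$. Fix $h_*\in\mathcal H$ and $\epsilon\in(0,1]$. Let $t$ and all $f(x,y)$ be independent and uniform on $[-1,1]$. Independently for each cell, let $g_x=s_x$ with probability $\epsilon$, and otherwise let $g_x$ be a fresh uniform label. Set $h=h_*$ off the cells, and

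$$
h(x,y)=\frac{f(x,y)}2+\frac t2\Big(\mathbb I\{y=g_x\}-\epsilon-\frac{1-\epsilon}L\Big),\qquad0\le x\le K.\tag{A.6}
$$

Then $h\in\mathcal H$. Given $P_0$, it is independent of the data and of the posterior draw.

**Lemma A.2.** *For every prior and every $\rho>0$,*

$$
\mathbb E\,\Phi_n(P_0,h;\rho)\le C\Big\{(\rho\sqrt K)^{1/2}+\frac1\kappa+\frac{(4L)^{2\kappa}}{\epsilon\sqrt K}\Big\}.
$$

*Proof.* Put $\eta=(\rho\sqrt K)^{1/2}$, $r=\eta/\sqrt K$ and $w=1/(\epsilon\sqrt K)$. By enlarging $C$ we may assume $\eta\le\tau/(4\sqrt L)$.

Fix $P_0$ and $P$. Let $v$ be the restriction of $P-P_0$ to $\{0,\dots,K\}\times\mathcal Y$, with Euclidean norm $\|v\|$. Then

$$
2(Ph-P_0h)=\text{const}+\langle f,v\rangle+tV,\tag{A.7}
$$

where $V$ equals $\sum_xv(x,g_x)$ plus a constant. The bracket in (A.6) has mean $-\epsilon\,\mathbb I\{y\ne s_x\}$. Hence $\mathbb EV=-\epsilon W(P)$ and $\operatorname{Var}V\le\|v\|^2$. There are three cases.

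1. Suppose $\|v\|>r$. Hyperplane sections of a unit cube have volume at most $\sqrt2$ (Ball, 1986), so $\langle f,v\rangle$ has density at most $1/(\sqrt2\|v\|)$. Thus $\Pr(|Ph-P_0h|\le\rho)\le3\rho/r=3\eta$.

2. Suppose $\|v\|\le r$ and $W(P)>w$. By Chebyshev's inequality, $|V|\ge\epsilon w/2$ except with probability $4\eta^2$. Using the uniform variable $t$, we get $\Pr(|Ph-P_0h|\le\rho)\le4\eta^2+4\rho/(\epsilon w)=8\eta^2$.

3. Suppose $\|v\|\le r$ and $W(P)\le w$. Then $\sum_{x=0}^K(P(x)-P_0(x))^2\le Lr^2$. Hence $P\in\mathcal N(\delta,w)$ with $\delta=4L\eta^2/(\tau\xi)^2$.

Integrate over the posterior and apply Lemma A.1 to the third case. ∎

### A.2 The lower bounds

**Proof of Theorem 3.1.** The open set $U$ contains all pairs with $\|P_0-P_*\|_1\le2\tau$ and $h=h_*$ on $S\times\mathcal Y$, for some $\tau\in(0,1]$, some $h_*$, some finite $S\subset\mathcal X$ and some $P_*$ carried by $S\times\mathcal Y$. Place the cells outside $S$. The random pair given by (A.1) and (A.6) then lies in $U$.

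Take $\epsilon=1$ and $K=\lceil8\tau n\log(4L)/\log n\rceil$. Then $\kappa\to\infty$, $(4L)^{2\kappa}\le n^{1/4}$ and $\rho_n\sqrt K\to0$. Lemma A.2 proves (a).

For (b), suppose $(P_k,h_k)\to(P_0,h)$. The laws of the data converge in total variation, and $Ph_k-P_kh_k\to Ph-P_0h$ for every $P$. The reverse Fatou lemma shows that $\Phi_n(\cdot,\cdot\,;\rho_n)$ is upper semicontinuous. Each set $\bigcup_{n\ge k}\{\Phi_n<1/k\}$ is therefore open, and it is dense by (a). Since $\mathcal P\times\mathcal H$ is completely metrizable, Baire's theorem applies to their intersection. ∎

**Proof of Theorem 3.2.** Use the same construction inside $U$, with $\epsilon=1$ and $w=\sqrt{\rho_n}$. Choose $K$ so that $\kappa\to\infty$ slowly enough that $(4L)^{2\kappa}(w+K^{-1/2})\to0$. In (A.7) we now have $V=-W(P)$. So any $P$ with $W(P)>w$ satisfies $\Pr(|Ph-P_0h|\le\rho_n)\le2\sqrt{\rho_n}$.

The law $P_0$ has $o(n)$ covariate values. By hypothesis, there is $\eta_n\to0$ such that the expected posterior mass of $\{\sum_x|P(x)-P_0(x)|>\eta_n\}$ tends to zero. For large $n$, every remaining $P$ with $W(P)\le w$ lies in $\mathcal N(2\eta_n/(\tau\xi),w)$. Lemma A.1 gives (a), and (b) follows as before. ∎

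**Proof of Theorem 3.3.** Take $\tau=1$ and $h_*=0$. Let $T\to\infty$ so slowly that $T\le\log n$ and $e^{2LT^2}n/J_n\to0$. Set

$$
K=\Big\lceil\frac{4n\log(4L)}{\log T}\Big\rceil,\qquad\epsilon=\frac T{\sqrt K},\qquad\omega_n=\kappa^{1/4},\qquad\rho=\frac{\omega_n}{\sqrt n}.
$$

For large $n$ we have $K\le n$, $\epsilon\le1$ and $(4L)^{2\kappa}\le\sqrt T$. The bound of Lemma A.2 tends to zero. It remains to replace the random task by a list.

Let $Q$ be the law of $(f,t,g)$ when $g$ is uniform. Given $s$, the law used in (A.6) has $Q$-density

$$
R_s(g)=\prod_{x=0}^K\big(1-\epsilon+\epsilon L\,\mathbb I\{g_x=s_x\}\big),\qquad QR_s^2=\{1+\epsilon^2(L-1)\}^{K+1}\le e^{2LT^2}.
$$

Let $Q_J$ be the empirical measure of $J=J_n$ draws from $Q$. For a class of sets of VC dimension $d$, the uniform entropy maximal inequality gives

$$
\mathbb E\sup_A\big|(Q_J-Q)(R_s\mathbb I_A)\big|\le C\,(d\,QR_s^2/J)^{1/2}
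$$

(van der Vaart and Wellner, 1996, Theorems 2.6.4 and 2.14.1). Apply this to the slabs $\{|\langle h,v\rangle|\le\rho\}$, $v\in\mathbb R^{L(K+1)}$, for which $d=O(LK)$. The right side tends to zero. We can therefore fix draws $(f^j,t^j,g^j)$ for which the supremum, averaged over uniform $s$, is $o(1)$. Their tasks $h^j$ form $\mathcal H_n$, which does not depend on the prior.

Now pick $j$ uniformly, and then draw $s$ with probabilities $L^{-(K+1)}R_s(g^j)$. The resulting average of $\Phi_n(P_0,h^j;\rho)$ equals

$$
\mathbb E\int Q_J\big(R_s\,\mathbb I\{|Ph-P_0h|\le\rho\}\big)\,\Pi_n(\mathrm dP\mid\mathcal D),
$$

where $s$ is uniform in this expectation. Replacing $Q_J$ by $Q$ costs $o(1)$ and gives the quantity bounded in Lemma A.2. ∎

### A.3 The upper bound

**Proof of Theorem 3.4.** Put $M=n+N$, $\pi=n/M$, $q=1-\pi$ and $\lambda=\lceil2\pi^{-1}\log n\rceil$. Then $q^\lambda\le n^{-2}$ and $\lambda\ge1/\pi$. The loss is bounded, so we may take $n$ large enough that $\lambda\le M/2$.

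Define $\phi(0)=0$ and

$$
\phi(m)=\frac m{1-q^m}\quad(1\le m\le\lambda),\qquad\phi(m)=\phi(\lambda)+m-\lambda\quad(m>\lambda).
$$

The derivative of $z/(1-e^{-z})$ lies in $[1/2,1]$ for $z>0$. Hence $\phi(m)-\phi(m-1)\in[1/2,1]$ for $m\ge2$. Also $\phi(1)=1/\pi$ and $m\le\phi(m)\le m+1/\pi$.

We first describe a random measure with small risk, and then realize it as a limit of posteriors.

*Step 1: random gates.* A *gate* is a function $\chi(m)=(m-j+A)\mathbb I\{m\ge j\}$, with $j\ge1$ an integer and $A\ge1$.

Suppose $\psi(0)=0$ and the increments $\Delta_m=\psi(m)-\psi(m-1)$ satisfy $\Delta_1\in[1,2\lambda]$, $\Delta_m\in[1/2,2]$ for $2\le m\le\lambda$, and $\Delta_m=1$ for $m>\lambda$. Draw $j\in\{1,\dots,3\lambda\}$ with distribution function $F_0=0$, $F_j=(\lambda+j)/(4\lambda)$. Set

$$
A=\frac{\Delta_j-F_{j-1}}{F_j-F_{j-1}}.
$$

Since $\Delta_j\ge F_j$, we have $1\le A\le8\lambda$. Comparing increments shows that $\mathbb E\chi=\psi$. Moreover $|\chi(m)-m|\le8\lambda$ for all $m$.

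Let $\chi^0(m)=(m-\lambda)_+$, which is a gate. Independently for each $x\in\mathcal X$, the seed specifies three independent objects:

- a uniform default label $d_x$;
- a gate $\chi_x^1$ with mean $(L\phi-\chi^0)/(L-1)$;
- a gate $\chi_x^2$ with mean $\phi$.

Both mean functions satisfy the conditions on $\psi$.

*Step 2: the target.* Let $c_x$ and $u_x$ be the labeled and unlabeled counts at $x$, let $m_x=c_x+u_x$, and let $c(x,y)$ be the label counts. Define

$$
S_x=\begin{cases}\chi^0(m_x)&\text{if no label other than }d_x\text{ is seen at }x,\\ \chi_x^1(m_x)&\text{if exactly one distinct label is seen and it is not }d_x,\\ \chi_x^2(m_x)&\text{if at least two distinct labels are seen.}\end{cases}
$$

Independently draw $t_x\sim\mathrm{Gamma}(S_x,1)$ and $p_x\sim\mathrm{Dirichlet}(c(x,\cdot))$. Zero parameters give zero coordinates, and $p_x$ is the point mass at $d_x$ if $c_x=0$. Put

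$$
T(h)=\frac1M\sum_{x,y}t_xp_x(y)h(x,y).
$$

We claim that, uniformly in $P_0$ and $h\in\mathcal H$,

$$
\mathbb E\,(T(h)-P_0h)^2\le C\log n/n.\tag{A.8}
$$

Given the pooled counts, the labeled observations form a uniform subset of size $n$. A value with count $m$ is unlabeled with probability

$$
q_m=\prod_{i=0}^{m-1}\frac{(N-i)_+}{M-i}\le q^m.
$$

Unlabeled values contribute to $T(h)$ only if one of them has $m_x>\lambda$. This has probability at most $(M/\lambda)q^\lambda\le1/n$, and their contribution has conditional second moment at most $2$. We may therefore restrict $T(h)$ to values with $c_x>0$.

*Conditional variance.* Given the data, average over the seed and the draws. For $c_x>0$ we have $\mathbb ES_x=\phi(m_x)$. We also have $\operatorname{Var}S_x\le64\lambda\phi(m_x)$: use $0\le S_x\le9\lambda$ if $m_x\le\lambda$, and $|S_x-m_x|\le8\lambda$ otherwise.

Let $\bar h_x$ be the labeled average of $h$ at $x$, and put $Z_i=\phi(m_{X_i})/c_{X_i}\ge1$. The conditional mean of $T(h)$ is

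$$
\bar T=\frac1M\sum_{c_x>0}\phi(m_x)\bar h_x.
$$

Since $\sum_{c_x>0}\phi(m_x)\le2M$, its conditional variance is at most

$$
\frac1{M^2}\sum_{c_x>0}\Big\{65\lambda\phi(m_x)+\frac{\phi(m_x)^2}{c_x}\Big\}\le\frac{130\lambda}M+\frac1{M^2}\sum_{i=1}^nZ_i^2.
$$

Given $X_i=x$ with $P_0(x)=p$, the counts $u_x\sim\mathrm{Bin}(N,p)$ and $c_x\sim1+\mathrm{Bin}(n-1,p)$ are independent. We have $\mathbb Eu_x^2\le N^2p^2+Np$ and $\mathbb Ec_x^{-2}\le\min\{2/(np)^2,1/(np)\}$. As $Z_i\le1+\pi^{-1}+u_x/c_x$, this gives $\mathbb EZ_i^2\le C/\pi^2$. The expected conditional variance is therefore at most $C\log n/n$.

*Variance of $\bar T$.* Deleting an unlabeled observation, with $M$ and $\phi$ held fixed, changes $\bar T$ by at most $1/M$. Deleting the $i$th labeled observation changes it by at most $3Z_i/M$. The Efron–Stein inequality (Boucheron et al., 2013, Theorem 3.1) bounds the variance by the sum of the expected squared changes. Hence $\operatorname{Var}\bar T\le C/n$.

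*Bias.* Let $\mu(x)=\mathbb E[h(X,Y)\mid X=x]$. Then

$$
\mathbb E\bar T-P_0h=\frac1M\,\mathbb E\sum_x\big\{\phi(m_x)(1-q_{m_x})-m_x\big\}\mu(x).
$$

For $1\le m\le\lambda$, the $i$th factor of $q_m$ is within $2i\pi/M$ of $q$. Thus $q^m-q_m\le\pi m^2/M$. Since $1-q^m\ge\pi m/(1+\pi m)$,

$$
\Big|\frac{\phi(m)(1-q_m)}m-1\Big|\le\frac{\lambda(1+\pi\lambda)}M\le\frac{C\log^2n}n.
$$

For $m>\lambda$, the left side is at most $2n^{-2}$. The bias is therefore $O(\log^2n/n)$, which proves (A.8).

*Step 3: the prior.* For a gate $\chi$ with parameters $(j,A)$ and for $\varepsilon\in(0,1)$, define the finite measure

$$
\Lambda_\chi(\mathrm dt)=\varepsilon^{1/2-j}\delta_\varepsilon(\mathrm dt)+t^{A-j-1}e^{-t}\,\mathbb I\{t>\varepsilon\}\,\mathrm dt.
$$

As $\varepsilon\to0$, the normalized measure $t^m\Lambda_\chi(\mathrm dt)$ converges to $\mathrm{Gamma}(\chi(m),1)$, together with its second moment. Indeed, its atom has unnormalized mass $\varepsilon^{1/2+m-j}$, which vanishes when $m\ge j$. When $m<j$, the atom dominates, because the continuous part weighted by $1+t^2$ has mass $O(\varepsilon^{1+m-j}\log(1/\varepsilon))$.

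Enumerate $\mathcal X=\{1,2,\dots\}$, let $e_y$ denote the vertices of the label simplex, and fix $\zeta\in(0,1)$. Let $\Lambda$ be a law under which the pairs $(t_x,p_x)$ are independent. With probability $1-\zeta2^{-x}$, set $t_x=0$. Otherwise draw $(t_x,p_x)$ from the normalization of

$$
\Lambda_{\chi^0}\otimes\delta_{e_{d_x}}+\zeta\,\Lambda_{\chi_x^1}\otimes\sum_{y\ne d_x}\delta_{e_y}+\zeta^2\,\Lambda_{\chi_x^2}\otimes\mathrm{Dirichlet}(\varepsilon,\dots,\varepsilon).
$$

By Minkowski's inequality, $|t|=\sum_xt_x$ has moments of all orders. Our prior is the law of $P(x,y)=t_xp_x(y)/|t|$ under the probability measure proportional to $|t|^M\Lambda$.

The factor $|t|^M$ cancels the denominator of the likelihood. Under the posterior, the pairs are therefore independent, each tilted by $t_x^{m_x}\prod_yp_x(y)^{c(x,y)}$.

Let $\zeta\to0$. The total of $t_x$ over unobserved values tends to zero in $L_2$, uniformly in the data and seed. Each observed value concentrates on the first of the three components that is compatible with its labels. Now let $\varepsilon\to0$. The law of $t_xp_x$ converges in Wasserstein-2 distance to the target of Step 2.

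These limits are uniform, because at most $M$ values are observed and each has only finitely many configurations of counts and seed. So (A.8) holds for the actual posterior, with a larger $C$, once $\varepsilon$ and then $\zeta$ are small enough.

Finally, $T(h)=T(1)\,Ph$ gives $|Ph-P_0h|\le|T(h)-P_0h|+|T(1)-1|$. Apply (A.8) to $h$ and to the constant task $1$. ∎

### A.4 The threshold

**Proof of Theorem 3.5.** Suppose $N=o(\sqrt n)$ and use a $\mathrm{DP}(1,G)$ prior with $G$ of full support. The posterior is a mixture, over the missing labels, of DPs with concentration $1+n+N$. Under each component, $Ph$ has variance at most $1/n$ and mean within $2(N+1)/n$ of the labeled sample average. This gives (3.1).

Conversely, suppose (3.1) holds and $N\ge c\sqrt n$ along a subsequence, for some $c>0$. Let $K=(n+N)^3$ and $[K]=\{1,\dots,K\}$. With independent uniform labels $s_x$, take

$$
P_0=\frac12\delta_{(0,s_0)}+\frac1{2K}\sum_{x=1}^K\delta_{(x,s_x)}.
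$$

Expectations below include $s$. Let $S\subset[K]$ be the set of labeled nonzero covariates. Call a value in $[K]$ *isolated* if it occurs exactly once in the data.

*Unlabeled observations get little mass.* The task $\mathbb I\{x\in[K],\,y\ne s_x\}$ has mean and variance zero. By (3.1), its posterior mean has expectation $o(n^{-1/2})$. Given the data, $s_x$ is uniform for $x\in[K]\setminus S$. Hence

$$
\mathbb E\sum_{x\in[K]\setminus S}\bar P(x)=o(n^{-1/2}).\tag{A.9}
$$

By exchangeability of the unlabeled observations,

$$
\mathbb E\big[\bar P(\tilde X_1);\ \tilde X_1\text{ isolated}\big]=o(n^{-1/2}/N)=o(1/n).\tag{A.10}
$$

*Labeled observations get their full mass.* Average (3.1) over the tasks $\sigma_x\mathbb I\{x\in[K]\}$, with independent uniform signs $\sigma_x$. These tasks have variance at most $1/2$. Since $n/K\to0$,

$$
n\,\mathbb E\sum_{x\in[K]}\bar P(x)^2\le\frac12+o(1),\qquad n\,\mathbb E\sum_{x\in[K]}\int P(x)^2\,\Pi(\mathrm dP\mid\mathcal D)=O(1).
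$$

The task $\mathbb I\{x\in[K]\}$ and (A.9) give $\mathbb E\sum_{x\in S}\bar P(x)\to1/2$. Also $\mathbb E|S|\le n/2$. Expanding the square yields $n\,\mathbb E\sum_{x\in S}(\bar P(x)-1/n)^2\to0$. By exchangeability,

$$
\begin{aligned}
\mathbb E\big[(n\bar P(X_1)-1)^2;\ X_1\text{ isolated}\big]&\to0,\\
\mathbb E\Big[n^2\!\int P(X_1)^2\,\Pi(\mathrm dP\mid\mathcal D);\ X_1\text{ isolated}\Big]&=O(1).
\end{aligned}\tag{A.11}
$$

*The contradiction.* Draw $x$ uniformly from $[K]$. In $\mathcal D'$, let the first labeled observation be $(0,s_0)$ and the first unlabeled observation be $x$. In $\mathcal D''$, let them be $(x,s_x)$ and $0$. All other observations are shared. Each data set has the law of $\mathcal D$ conditioned on an event of probability $1/4$, and $x$ is isolated with probability tending to one.

Put $H=\{P(x)\ge1/(2n)\}$ and $\mathcal G=\{P(0)>0,\ P(s_0\mid0)\ge1/2\}$. By (A.10), $\Pi(H\mid\mathcal D')\to0$ in probability. By (A.11) and the Paley–Zygmund inequality, $\Pi(H\mid\mathcal D'')$ is bounded away from zero in probability. Applying (3.1) to the indicators of $(0,s_0)$ and $\{0\}\times\mathcal Y$ shows that $\Pi(\mathcal G\mid\mathcal D'')\to1$ in probability.

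The likelihoods satisfy $\mathcal L''\ge P(s_x\mid x)\mathcal L'$ wherever $\mathcal L'>0$, and $\mathcal L''\le2\mathcal L'$ on $\mathcal G$. Therefore

$$
\Pi(\mathcal G\cap H\mid\mathcal D'')\int P(s_x\mid x)\,\Pi(\mathrm dP\mid\mathcal D')\le2\,\Pi(H\mid\mathcal D').
$$

The integral must thus tend to zero in probability. But when $x$ is isolated, $s_x$ is uniform given $\mathcal D'$ and the seed. The integral is then at least $1/L$ with conditional probability at least $1/L$, a contradiction. ∎
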